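\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\proof}{{\sc Proof.\quad}}
\newcommand{\pend}{\hfill $\square$\par\medskip}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\st}{\,|\;}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\co}{{\rm co\,}}

\begin{document}

\title{Compactness conditions characterizing the Stampacchia principle in set optimization}
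\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be a closed convex cone with nonempty interior in a locally convex space $Y$. We determine the convex sets $A$, with $A+C\neq Y$, such that every weak minimizer with value $A$ of a $C$-convex set-valued function solves the scalarized Stampacchia variational inequality. They are the sets whose support function has a countably compact graph over a base of the dual cone. At every other convex value the inequality fails, by the largest possible margin, for a Lipschitz function.

If $Y$ is any normed space, $C$ has a bounded base and all scalarizations of $A$ are finite, the condition is equivalent to $C$-precompactness of $A$. In this case the compactness assumption of Crespi, Rocca and Schrage can be relaxed exactly that far. For the usual order of $\ell^\infty$ the condition is strictly weaker: it is satisfied by the unit ball of a closed hyperplane.
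\end{abstract}

\section{Introduction}\label{sec:Intro}

A point minimizes a scalar convex function exactly when no directional derivative at that point is negative. This is the Stampacchia variational inequality of the problem. The Minty inequality tests instead the derivatives at all other points, in the direction of the candidate. Both were carried over to vector optimization by Giannessi \cite{G80}, \cite{G98}, where they describe weakly efficient points, see also \cite{CGR08}.

In set optimization the values of the objective $F$ are compared as sets. Crespi, Rocca and Schrage \cite{CRS} and Crespi and Schrage \cite{CS} defined weak minimizers in this framework and related them to variational inequalities for the linear scalarizations of $F$. By \cite[Theorem 3.5 and Corollary 4.3]{CRS}, under convexity and continuity assumptions, a weak minimizer $x_0$ solves the Stampacchia inequality provided that $F(x_0)$ is compact. This hypothesis is void for vector functions. For set-valued functions it is a real restriction, and the authors point out in their conclusion that it also excludes infinite values of the scalarizations.

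Some hypothesis is needed, since the notions of weak minimality differ for certain unbounded sets, compare \cite[Example 2.12]{CS}. The usual substitutes for compactness are $C$-compactness \cite{Luc} and the $C$-sequential compactness of Durea and Florea \cite{DF}, see \cite{Han} for recent applications to set optimization. In finite dimensions, D\"orfler and L\"ohne \cite{DL} described the convex sets whose support function is continuous on a closed domain. We know of no earlier result stating which of these properties, if any, the Stampacchia principle requires.

Here we answer this question. Call a set $A$ \emph{scalarly $C$-compact} if, for every $\eps>0$ and every sequence of normalized positive functionals bounded below on $A$, a single point of $A$ is an $\eps$-minimizer of infinitely many of them. For convex $A$ with $A+C\neq Y$ we prove the following.

First, the Stampacchia principle holds for all $C$-convex functions with $F(x_0)=A$ if and only if $A$ is scalarly $C$-compact (Corollary \ref{cor:exact}). The value $-\infty$ is allowed for the scalarizations. If the condition fails, not even an approximate inequality survives: there is a $C$-convex function with a sharp minimizer at which all finite scalarizations, although $1$-Lipschitz, have slope $-1$ (Theorem \ref{thm:counter}).

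Second, if $C$ has a bounded base in a normed space and all scalarizations of $A$ are finite, then the principle holds at $A$ if and only if $A$ is $C$-precompact (Theorem \ref{thm:base}). This is the main result. No separability or reflexivity is assumed, so sequences of functionals need not have weak$^*$ convergent subsequences. The proof uses Rosenthal's dichotomy \cite{Ros} and a construction of Josefson--Nissenzweig type, along the lines of \cite{HJ}, \cite{BD}, \cite{Beh}.

Third, this conclusion is false for the usual order of $\ell^\infty$, where the principle holds at the unit ball of a closed hyperplane which is not $C$-precompact (Theorem \ref{thm:linfty}).

Section \ref{sec:Prel} fixes the setting and compares the compactness notions. The three results are proved in Section \ref{sec:Main}. In Section \ref{sec:Concl} we deduce the equivalence of weak minimality with both variational inequalities under the new condition. The appendix contains the proof of the lemma on normed spaces behind Theorem \ref{thm:base}.

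\section{Preliminaries}\label{sec:Prel}

The setting is that of \cite{CRS}. The spaces $X$ and $Y$ are real, locally convex and Hausdorff, $\P(Y)$ is the power set of $Y$, and $\mathcal U_Y(0)$ is a base of balanced convex open $0$-neighborhoods. The cone $C\neq Y$ is closed and convex, and $e\in\Int C$ is fixed. The dual cone $C^+$ of all continuous linear functionals that are nonnegative on $C$ has the weak$^*$ compact base
\[
W^*=\cb{w\in C^+\st w(e)=1}.
\]
Subsets of $Y^*$ carry the weak$^*$ topology unless a norm is mentioned. The order interval $E=(C-e)\cap(e-C)$ is a $0$-neighborhood on which $|w|\leq 1$ for all $w\in W^*$.

For $A\subseteq Y$, $w\in C^+$ and $\eps>0$ put
\[
\sigma_A(w)=\inf_{a\in A}w(a),\qquad A_\eps(w)=\cb{a\in A\st w(a)<\sigma_A(w)+\eps}.
\]
The (lower) support function $\sigma_A$ is concave and upper semicontinuous. For nonempty $A$, its domain and its graph over $W^*$ are
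\[
D(A)=\cb{w\in W^*\st \sigma_A(w)>-\infty},\qquad G(A)=\cb{(w,\sigma_A(w))\st w\in D(A)}.
\]
If $A+C$ is convex, then by separation $D(A)\neq\emptyset$ is equivalent to $A+C\neq Y$.

One writes $B\ll A$ if $A+U\subseteq B+C$ for some $U\in\mathcal U_Y(0)$. Since $\eps E\subseteq C-\eps e$, this is the same as $A-\eps e\subseteq B+C$ for some $\eps>0$.

\begin{lemma}\label{lem:ll}
Let $A\neq\emptyset$ and let $B+C$ be convex. Then $B\ll A$ if and only if there is $\eps>0$ such that $\sigma_B\leq\sigma_A-\eps$ on $W^*$.
\end{lemma}
\proof
The inclusion $A-\eps e\subseteq B+C$ gives the inequality. Conversely, the inequality implies $B\neq\emptyset$, so $B+C$ has interior points. If $a-\frac{\eps}{2}e\notin B+C$ for some $a\in A$, separation yields $w\in W^*$ with $w(a)-\frac{\eps}{2}\leq\sigma_B(w)\leq w(a)-\eps$, which is impossible.
\pend

The scalarizations of $F:X\to\P(Y)$ are the functions $\vp_{F,w}(x)=\sigma_{F(x)}(w)$, $w\in W^*$, and $\dom F=\cb{x\in X\st F(x)\neq\emptyset}$.

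\begin{definition}\cite[Definition 2.6]{CRS}
Let $x_0\in\dom F$ and $F(x_0)+C\neq Y$. The point $x_0$ is a {\em weak minimizer} of $F$ if
\begin{equation}\label{eq:wmin}\tag{$w$-$Min$}
\forall x\in X:\quad F(x)\not\ll F(x_0),
\end{equation}
and a {\em scalarized weak minimizer} if
\begin{equation}\label{eq:wsc}\tag{$w$-$sc$-$Min$}
\forall x\in X,\ \exists w\in W^*:\quad \vp_{F,w}(x_0)\leq\vp_{F,w}(x)\neq-\infty.
\end{equation}
\end{definition}

The second property always implies the first. The lower Dini derivative of an extended real-valued function is
\[
\vp^\downarrow(x,u)=\liminf_{t\downarrow0}\frac1t\inf\cb{r\in\R\st \vp(x+tu)\leq\vp(x)+r}.
\]
It equals $-\infty$ if $\vp(x)=+\infty$, and also if $\vp(x+tu)=-\infty$ for all small $t>0$. The Stampacchia and Minty inequalities are
\begin{equation}\label{eq:svi}\tag{$svi$}
\forall x\in\dom F,\ \exists w\in W^*:\quad \vp_{F,w}^\downarrow(x_0,x-x_0)\geq0,
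\end{equation}
\begin{equation}\label{eq:mvi}\tag{$mvi$}
\forall x\in X,\ \exists w\in W^*:\quad \vp_{F,w}(x)\neq-\infty\ \text{ and }\ \vp_{F,w}^\downarrow(x,x_0-x)\leq0.
\end{equation}
The latter is taken in the form \cite[(4.2)]{CRS}, which allows for improper scalarizations. None of these four conditions depends on the choice of the base $W^*$.

The function $F$ is $C$-convex if $tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+C$ for all $x_1,x_2\in X$ and $0<t<1$. A scalar function $\vp$ is quasiconvex if its sublevel sets are convex. It is semistrictly quasiconvex if $\vp(x_1)<\vp(x_2)<+\infty$ implies $\vp<\vp(x_2)$ on the open segment between $x_1$ and $x_2$. A property holds {\em radially at $x_0$} if it holds for the restriction to every segment $x_t=x_0+t(x-x_0)$, $0\leq t\leq1$.

If $F$ is radially $C$-convex at $x_0\in\dom F$, then every set $F(x)+C$ is convex and every scalarization is radially convex at $x_0$. Moreover, the inclusion $(1-t)F(x_0)+tF(x)\subseteq F(x_t)+C$ gives
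\begin{equation}\label{eq:inf}
x\in\dom F,\quad 0\leq t<1,\quad w\in W^*\setminus D(F(x_0))\quad\Rightarrow\quad\vp_{F,w}(x_t)=-\infty.
\end{equation}

\begin{definition}
Let $A\subseteq Y$ be nonempty and convex with $A+C\neq Y$. The {\em Stampacchia principle holds at $A$} if \eqref{eq:wmin} implies \eqref{eq:svi} for every $X$, every $x_0\in X$ and every $F:X\to\P(Y)$ that is radially $C$-convex at $x_0$ with $F(x_0)=A$.
\end{definition}

We compare this property with two notions of compactness.

\begin{definition}
A nonempty set $A\subseteq Y$ is {\em scalarly $C$-compact} if for every sequence $(w_n)$ in $D(A)$ and every $\eps>0$ some point belongs to $A_\eps(w_n)$ for infinitely many $n$.

Given a convex cone $K$, the set $A$ is {\em $K$-precompact} if for every $U\in\mathcal U_Y(0)$ there is a finite set $P\subseteq A$ with $A\subseteq P+K+U$.
\end{definition}

\begin{proposition}\label{prop:countable}
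A nonempty set $A$ is scalarly $C$-compact if and only if $G(A)$ is countably compact, that is, every sequence in $G(A)$ has a cluster point in $G(A)$.
\end{proposition}
\proof
Let $(w_n)$ be a sequence in $D(A)$. Suppose that $(w,\sigma_A(w))\in G(A)$ is a cluster point of $(w_n,\sigma_A(w_n))$ and take $a\in A_\eps(w)$. The set $\cb{(v,r)\st v(a)<r+\eps}$ is a neighborhood of this cluster point, so $a\in A_\eps(w_n)$ for infinitely many $n$.

Conversely, let $A$ be scalarly $C$-compact. A diagonal argument gives a subsequence, again denoted by $(w_n)$, and points $a_k$ such that, for each $k$, $a_k\in A_{1/k}(w_n)$ for all large $n$. The numbers $w_n(a_1)$ are bounded, hence so are the numbers $\sigma_A(w_n)$. Thus $(w_n,\sigma_A(w_n))$ has a cluster point $(w,r)\in W^*\times\R$. It satisfies $r\leq w(a)$ for all $a\in A$ and $w(a_k)\leq r+\frac1k$ for all $k$. Therefore $r=\sigma_A(w)$.
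\pend

For a nonempty convex set $A$ with $A+C\neq Y$ let
\[
R(A)=\cb{y\in Y\st w(y)\geq0\text{ for all }w\in D(A)}.
\]
This is the recession cone of $\cl(A+C)$. It contains $C$, and it equals $C$ if $D(A)=W^*$. In finite dimensions, the equivalence of (a) and (c) below is essentially the result of \cite{DL}.

\begin{proposition}\label{prop:compact}
For a nonempty convex set $A$ with $A+C\neq Y$ the following are equivalent.
\begin{enumerate}[(a)]
\item $G(A)$ is compact.
\item For every $\eps>0$ there is a finite set $P\subseteq A$ which meets $A_\eps(w)$ for all $w\in D(A)$.
\item $A$ is $R(A)$-precompact.
\end{enumerate}
\end{proposition}
\proof
The elements of $W^*$ that are nonnegative on $R(A)$ are exactly those of $\cl D(A)$. Indeed, if $w\in W^*$ lies outside this closed convex set, there are $y\in Y$ and $\alpha\in\R$ with $w(y)<\alpha\leq v(y)$ for all $v\in D(A)$. Then $w$ is negative at $y-\alpha e\in R(A)$. The other inclusion is clear.

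(a)$\Rightarrow$(b). The open sets $\cb{(v,r)\st v(a)<r+\eps}$, $a\in A$, cover $G(A)$.

(b)$\Rightarrow$(c). Given $U$, choose $\eps>0$ with $2\eps e\in\frac12U$ and take $P$ as in (b). For $a\in A$, the inequality $\sigma_P(w)\leq w(a)+\eps$ holds on $D(A)$, and by continuity on $\cl D(A)$. If $a+2\eps e\notin\co P+R(A)$, separation would give $w\in\cl D(A)$ with $w(a)+2\eps\leq\sigma_P(w)$. Hence $A\subseteq\co P+R(A)+\frac12U$. The compact set $\co P\subseteq A$ is contained in $P'+\frac12U$ for a finite set $P'\subseteq A$, and (c) follows.

(c)$\Rightarrow$(a). Taking $U\subseteq\eps E$, we find a finite set $P$ with $\sigma_P-\eps\leq\sigma_A\leq\sigma_P$ on $\cl D(A)$. So $D(A)$ is closed, and on it $\sigma_A$ is a uniform limit of continuous functions.
\pend

\begin{remark}\label{rem:notions}\rm
Every nonempty $C$-precompact set, convex or not, satisfies (b) and is therefore scalarly $C$-compact. This includes the compact and the $C$-compact sets. The $C$-sequentially compact sets of \cite{DF} are scalarly $C$-compact as well. For such a set, points $a_n\in A_{\eps/2}(w_n)$ have by definition a subsequence with $a_{n_k}-c_k\to a\in A$ for suitable $c_k\in C$. Then $a\in A_\eps(w_{n_k})$ for large $k$.
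\end{remark}

\section{Main results}\label{sec:Main}

\subsection{Stampacchia variational principle}

We start with sufficiency. The argument refines the use of compactness in \cite[Theorem 3.5]{CRS}.

\begin{theorem}\label{thm:suff}
Let $F:X\to\P(Y)$ and let $A=F(x_0)$ be scalarly $C$-compact with $A+C\neq Y$. Assume one of the following.
\begin{enumerate}[(i)]
\item $F$ is radially $C$-convex at $x_0$.
\item $D(A)=W^*$, all sets $F(x)+C$ are convex, and each scalarization is radially quasiconvex or radially semistrictly quasiconvex at $x_0$.
\end{enumerate}
Then \eqref{eq:wmin} implies \eqref{eq:wsc}, and \eqref{eq:wsc} implies \eqref{eq:svi}.
\end{theorem}
\proof
Suppose that \eqref{eq:wsc} fails at $x$ and put $B=F(x)$. Then $\sigma_B<\sigma_A$ on $D(A)$, and $\sigma_B=-\infty$ on the rest of $W^*$. We claim that $B\ll A$. Otherwise Lemma \ref{lem:ll} gives $w_n\in D(A)$ with $\sigma_B(w_n)>\sigma_A(w_n)-\frac1n$. By Proposition \ref{prop:countable}, the sequence $(w_n,\sigma_A(w_n))$ has a cluster point $(w,\sigma_A(w))\in G(A)$. Choose $b\in B$ and $\alpha>0$ with $w(b)<\sigma_A(w)-\alpha$. Then $w_n(b)<\sigma_A(w_n)-\alpha$ for infinitely many $n$, a contradiction. This proves the first implication.

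Now suppose that \eqref{eq:svi} fails at $x\in\dom F$. For $w\in D(A)$ let
\[
T_w=\cb{t\in(0,1]\st\vp_{F,w}(x_t)<\sigma_A(w)}.
\]
Under either assumption $T_w$ is an interval. It contains arbitrarily small numbers, because $\vp^\downarrow_{F,w}(x_0,x-x_0)<0$. Hence $s\in T_w$ implies $(0,s]\subseteq T_w$.

We claim that some $t\in(0,1)$ lies in all sets $T_w$. If not, there are $w_n\in D(A)$ with $\frac1{n+1}\notin T_{w_n}$. Take a cluster point $(w,\sigma_A(w))\in G(A)$ as before, a number $s\in T_w$ and a point $b\in F(x_s)$ with $w(b)<\sigma_A(w)$. For infinitely many $n$ we get $w_n(b)<\sigma_A(w_n)$, and so $(0,s]\subseteq T_{w_n}$. This is impossible for large $n$.

For such a $t$ we have $\vp_{F,w}(x_t)<\vp_{F,w}(x_0)$ for all $w\in D(A)$. In case (ii) there are no other $w$, and in case (i) the others satisfy $\vp_{F,w}(x_t)=-\infty$ by \eqref{eq:inf}. Thus \eqref{eq:wsc} fails at $x_t$.
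\pend

\begin{remark}\rm
In case (ii), convexity of the values is used only for the first implication. The second one extends what the proof of \cite[Theorem 3.5]{CRS} shows for compact $F(x_0)$. For weak minimizers the convexity of the values cannot be omitted, although it is not listed in that theorem. Take $C=\R^2_+$, $e=(1,1)$ and $F(t)=\cb{t(-3,1),\,t(1,-3)}$ on $\dom F=[0,1]$. Then $0$ is a weak minimizer, while every scalarization is linear on $[0,1]$ with slope at most $-1$.
\end{remark}

The next theorem provides counterexamples at every remaining convex value. The idea of moving a sequence of supporting half-spaces outwards by $\frac1n$ appears, for a parabola, in \cite[Example 2.12]{CS}.

\begin{theorem}\label{thm:counter}
Let $A\subseteq Y$ be nonempty, convex and not scalarly $C$-compact, and let $x_0=0\in\R$.
\begin{enumerate}[(a)]
\item There is a $C$-convex function $F:\R\to\P(Y)$ with $F(0)=A$ such that
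\begin{align}
&F(t)\subseteq F(s)+|t-s|\,\co\cb{-e,e}&&\text{for all }s,t\in\R,\label{eq:lip}\\
&\sup_{w\in D(A)}\big(\vp_{F,w}(t)-\vp_{F,w}(0)\big)=|t|&&\text{for all }t\in\R,\label{eq:sharp}\\
&\vp^\downarrow_{F,w}(0,1)\leq-1&&\text{for all }w\in W^*,\label{eq:slope}
\end{align}
with equality in \eqref{eq:slope} for $w\in D(A)$. In particular, $F$ satisfies \eqref{eq:wmin}, \eqref{eq:wsc} and \eqref{eq:mvi}, but not \eqref{eq:svi}.
\item There is a $C$-convex function $H:\R\to\P(Y)$ with $H(0)=A$ which satisfies \eqref{eq:wmin}, but neither \eqref{eq:wsc} nor \eqref{eq:mvi}.
\end{enumerate}
\end{theorem}
\proof
There are $\eps>0$ and $w_n\in D(A)$ such that, for each $a\in A$, the nonnegative numbers $g_n(a)=w_n(a)-\sigma_A(w_n)$ are at least $\eps$ for all but finitely many $n$. Hence
\[
\eta(a)=\inf_{n\geq1}\Big(g_n(a)+\frac1n\Big)
\]
is a strictly positive concave function on $A$.

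We claim that for $w\in D(A)$, $\theta>0$ and all sufficiently small $t>0$,
\begin{equation}\label{eq:claim}
\exists a\in A:\quad \eta(a)\geq2t,\qquad w(a)\leq\sigma_A(w)+3\theta t.
\end{equation}
Choose $a_0\in A_{\theta\eps}(w)$ and $N\geq1$ with $g_n(a_0)\geq\eps$ for $n>N$. Let $0<2t\leq\min\cb{\eps,1/N}$, take $a_1\in A_{\theta t}(w)$, and set $a=\lambda a_0+(1-\lambda)a_1$ with $\lambda=2t/\eps$. For $n>N$ we have $g_n(a)\geq\lambda\eps=2t$, and for $n\leq N$ we have $\frac1n\geq2t$. Moreover $w(a)-\sigma_A(w)\leq\lambda\theta\eps+\theta t=3\theta t$. This proves \eqref{eq:claim}.

(a) Define
\[
F(t)=\cb{a+\max\cb{-t,\ t-\eta(a)}e\st a\in A}.
\]
The coefficient of $e$ is jointly convex in $(t,a)$, is $1$-Lipschitz in $t$, and equals $-t$ for $t\leq0$. So $F$ is $C$-convex, $F(0)=A$, and \eqref{eq:lip} holds. Consequently $\vp_{F,w}$ is $1$-Lipschitz for $w\in D(A)$ and identically $-\infty$ for the other $w\in W^*$.

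For $t\leq0$, \eqref{eq:sharp} is clear. For $t>0$, the bound $\eta\leq g_n+\frac1n$ gives
\[
\vp_{F,w_n}(t)-\vp_{F,w_n}(0)\geq\inf_{a\in A}\big(g_n(a)+t-\eta(a)\big)\geq t-\frac1n,
\]
and \eqref{eq:sharp} follows. If $w\in D(A)$, the point in \eqref{eq:claim} satisfies $a-te\in F(t)$. Hence
\[
-t\leq\vp_{F,w}(t)-\vp_{F,w}(0)\leq-t+3\theta t
\]
for small $t>0$. As $\theta$ is arbitrary, $\vp^\downarrow_{F,w}(0,1)=-1$. For $w\notin D(A)$ the derivative is $-\infty$. This proves \eqref{eq:slope}, so \eqref{eq:svi} fails.

By \eqref{eq:sharp}, every $t$ admits $w\in D(A)$ with $\vp_{F,w}(0)\leq\vp_{F,w}(t)\in\R$. This is \eqref{eq:wsc}, and by convexity of $\vp_{F,w}$ it also gives \eqref{eq:mvi}.

(b) The set $B=\cb{a-se\st a\in A,\ 0\leq s\leq\min\cb{1,\eta(a)}}$ is convex and contains $A$. Put $H(t)=(1-t)A+tB$ for $0\leq t\leq1$ and $H(t)=\emptyset$ elsewhere. The graph of $H$ is convex, so $H$ is $C$-convex. On $[0,1]$ we have $\vp_{H,w}=-\infty$ for $w\notin D(A)$, while for $w\in D(A)$
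\[
\vp_{H,w}(t)=\sigma_A(w)-t\gamma(w),\qquad\gamma(w)=\sigma_A(w)-\sigma_B(w)\in[0,1].
\]
Since $\gamma(w_n)\leq\frac1n$, Lemma \ref{lem:ll} gives \eqref{eq:wmin}. Apply \eqref{eq:claim} with $\theta=\frac13$ and a small $t\leq\frac12$. Then $a-2te\in B$ and $w(a-2te)\leq\sigma_A(w)-t$, so $\gamma(w)>0$ for all $w\in D(A)$. As $\vp_{H,w}^\downarrow(1,-1)=\gamma(w)$ for these $w$, both \eqref{eq:wsc} and \eqref{eq:mvi} fail at $x=1$.
\pend

\begin{corollary}\label{cor:exact}
For a nonempty convex set $A$ with $A+C\neq Y$ the following are equivalent.
\begin{enumerate}[(a)]
\item $A$ is scalarly $C$-compact.
\item The Stampacchia principle holds at $A$.
\item \eqref{eq:wmin} implies \eqref{eq:wsc} whenever $F$ is radially $C$-convex at $x_0$ and $F(x_0)=A$.
\item \eqref{eq:wmin} implies \eqref{eq:mvi} whenever $F$ is radially $C$-convex at $x_0$ and $F(x_0)=A$.
\end{enumerate}
In (b), (c) and (d) it is enough to consider $C$-convex functions on $X=\R$.
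\end{corollary}
\proof
By Theorem \ref{thm:suff}, (a) implies (b) and (c). If $\vp_{F,w}(x_0)\leq\vp_{F,w}(x)$, convexity gives $\vp_{F,w}\leq\vp_{F,w}(x)$ on the whole segment, hence $\vp^\downarrow_{F,w}(x,x_0-x)\leq0$. So (c) implies (d). If (a) fails, the functions of Theorem \ref{thm:counter} violate (b), (c) and (d).
\pend

\subsection{Necessity of precompactness}

By Propositions \ref{prop:countable} and \ref{prop:compact}, the gap between the exact condition and precompactness is the gap between countable compactness and compactness of $G(A)$. It closes easily when sequences describe the topology.

\begin{proposition}\label{prop:sep}
Let $A$ be nonempty and convex with $A+C\neq Y$. Assume that $A$ is separable, or that $Y$ is a weakly compactly generated Banach space, for instance a reflexive one. Then the Stampacchia principle holds at $A$ if and only if $A$ is $R(A)$-precompact.
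\end{proposition}
\proof
In view of Corollary \ref{cor:exact} and Proposition \ref{prop:countable}, we only have to show that scalar $C$-compactness implies one of the conditions of Proposition \ref{prop:compact}.

Let $(a_k)$ be dense in $A$ and suppose that condition (b) fails for $\eps$. Choose $w_n\in D(A)$ with $a_1,\dots,a_n\notin A_\eps(w_n)$. Some $a$ lies in $A_{\eps/2}(w_n)$ for infinitely many $n$. Any $a_k\in a+\frac\eps2E$ lies in $A_\eps(w_n)$ for these $n$, a contradiction.

In the second case, countable compactness gives $G(A)\subseteq W^*\times[-M,M]$ for some $M$. By \cite{AL}, weak$^*$ compact subsets of the dual of a weakly compactly generated space are Eberlein compact. Hence so is $W^*\times[-M,M]$, and every point of $\cl G(A)$ is the limit of a sequence in $G(A)$. By countable compactness, $G(A)$ is closed.
\pend

\begin{example}\rm
Let $Y=\R^2$ and $C=\R^2_+$. The Stampacchia principle holds at every nonempty polyhedron $A$ with $A+C\neq Y$, and at $\cb{y\st y_1>0,\ y_1y_2\geq1}$. It fails at $A=\cb{y\st y_2\geq y_1^2}$, because $D(A)$ is not closed.
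\end{example}

For the rest of this subsection $Y$ is an arbitrary normed space, and $\B$ and $\B^*$ are the closed unit balls of $Y$ and $Y^*$. The cone $C$ has a {\em bounded base} if there are $w_0\in W^*$ and $\rho_0>0$ with
\begin{equation}\label{eq:base}
\forall y\in C:\quad w_0(y)\geq\rho_0\|y\|.
\end{equation}
In this case $w_0+\rho_0\B^*\subseteq C^+$, so there is room to perturb a functional in every direction. We use this room to apply the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:JN}
Let $\theta>0$ and let $S_0,S_1,S_2,S_3$ be subsets of a normed space $Y$, with $S_1$ bounded. Assume for $i=0,1,2$:
\begin{enumerate}
\item[$(T_i)$] If $c>0$, $z_n\in\B^*$, $a_n\in S_i$ and $z_n(a_n)\geq c$ for all $n$, then there is $a\in S_{i+1}$ with $z_n(a)\geq c-\theta$ for infinitely many $n$.
\end{enumerate}
Then $S_0\subseteq Z+17\theta\B$ for some finite dimensional subspace $Z$ of $Y$.
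\end{lemma}

\begin{theorem}\label{thm:base}
Let $Y$ be a normed space and let $C$ have a bounded base. Let $A$ be nonempty and convex with $D(A)=W^*$, as is the case when $A$ is bounded. Then the Stampacchia principle holds at $A$ if and only if $A$ is $C$-precompact.
\end{theorem}
\proof
Sufficiency follows from Remark \ref{rem:notions} and Corollary \ref{cor:exact}. For necessity, note that $R(A)=C$. By Corollary \ref{cor:exact} and Proposition \ref{prop:compact}, it suffices to derive a contradiction from the assumption that $A$ is scalarly $C$-compact and $\sigma=\sigma_A$ is not continuous on $W^*$.

Every $v\in C^+$ has the form $v(e)w$ with $w\in W^*$. So $\sigma$ is finite on $C^+$, and by homogeneity
\begin{equation}\label{eq:common}
\begin{array}{l}
\text{for every norm bounded sequence $(v_n)$ in $C^+$ and every $\eps>0$,}\\
\text{some point belongs to $A_\eps(v_n)$ for infinitely many $n$.}
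\end{array}
\end{equation}
The set $W^*$ is norm bounded, since $E$ contains a ball around $0$.

\emph{Step 1: moving the discontinuity into the interior of $C^+$.}
For every $\eps>0$ there is $m\in\N$ such that $A_\eps(w)\cap m\B\neq\emptyset$ for all $w\in W^*$. Otherwise there would be a sequence $(v_m)$ in $W^*$ with $A_\eps(v_m)\cap m\B=\emptyset$, contrary to \eqref{eq:common}. It follows that $\sigma$ is bounded on $W^*$, and that
\[
\forall w,w'\in W^*:\quad\sigma(w')\leq\sigma(w)+\eps+m\|w-w'\|.
\]
Therefore $\sigma((1-s)w+sw_0)\to\sigma(w)$ as $s\downarrow0$, uniformly in $w\in W^*$. Hence there is $s\in(0,1)$ such that the restriction of $\sigma$ to
\[
Q=(1-s)W^*+sw_0
\]
is not weak$^*$ continuous.

With $\rho=s\rho_0/2$, the set $Q+2\rho\B^*$ is a bounded subset of $C^+$, so $|\sigma|\leq M$ on it for some $M$. If $v\in Q+\rho\B^*$, $a\in A_1(v)$ and $z\in\B^*$, then $v(a)<M+1$ and $(v-\rho z)(a)\geq-M$. Thus $\rho z(a)\leq2M+1$. With $L=(2M+1)/\rho$ we obtain
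\begin{equation}\label{eq:L}
\forall v\in Q+\rho\B^*:\quad A_1(v)\subseteq L\B.
\end{equation}

\emph{Step 2: large sets of approximate minimizers.}
As $\sigma$ is upper semicontinuous, there are $p\in Q$ and $\gamma>0$ such that $p$ lies in the weak$^*$ closure of
\[
Q'=\cb{v\in Q\st\sigma(v)\leq\sigma(p)-\gamma}.
\]
Let $d>0$ be the norm diameter of $Q$ and put $\delta=\gamma/(2d)$. We claim that for every $\eps\in(0,\gamma/2)$ there is $v\in Q$ such that
\begin{equation}\label{eq:large}
A_\eps(v)\not\subseteq Z+\delta\B\quad\text{for every finite dimensional subspace }Z.
\end{equation}
It is essential that $\delta$ does not depend on $\eps$.

If the claim fails for $\eps$, every $v\in Q$ has a finite dimensional subspace $Z(v)$ with $A_\eps(v)\subseteq Z(v)+\delta\B$. Choose $v_n\in Q'$ recursively so that the restriction of $p-v_n$ to $Z(v_k)$ has norm at most $\frac1n$ for all $k<n$. This is possible because these conditions define a weak$^*$ neighborhood of $p$. By \eqref{eq:common}, some $a$ belongs to $A_\eps(v_n)$ for all $n$ in an infinite set $N$. Fix $k\in N$ and write $a=y+u$ with $y\in Z(v_k)$ and $\|u\|\leq\delta$. For $n\in N$ with $n>k$,
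\[
\gamma-\eps\leq\sigma(p)-\sigma(v_n)-\eps\leq(p-v_n)(a)\leq\frac{\|y\|}{n}+d\delta=\frac{\|y\|}{n}+\frac\gamma2.
\]
This is false for large $n$, and the claim is proved.

\emph{Step 3: perturbation.}
Put $\theta=\delta/17$ and $\kappa=2+2L/\theta$. Choose $\eps\in(0,\gamma/2)$ with
\[
\kappa^2\eps\leq\min\cb{1,\rho\theta/2},
\]
and take $v\in Q$ satisfying \eqref{eq:large}. Let $S_i=A_{\kappa^i\eps}(v)$ for $i=0,1,2,3$. By \eqref{eq:L}, $S_1$ is bounded.

We verify $(T_i)$ for $i\leq2$. Set $\alpha=\kappa^i\eps\leq1$ and $\tau=2\alpha/\theta\leq\rho$. Let $z_n\in\B^*$ and $a_n\in S_i$ satisfy $z_n(a_n)\geq c>0$. The functionals $v_n=v-\tau z_n$ lie in $Q+\rho\B^*$. By \eqref{eq:common}, some $a$ belongs to $A_\alpha(v_n)$ for infinitely many $n$, and $\|a\|\leq L$ by \eqref{eq:L}. For these $n$,
\[
v(a)-\tau z_n(a)<\sigma(v_n)+\alpha\leq v_n(a_n)+\alpha<\sigma(v)+2\alpha-\tau c.
\]
Since $v(a)\geq\sigma(v)$, this yields $z_n(a)>c-2\alpha/\tau=c-\theta$. The same inequality gives
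\[
v(a)<\sigma(v)+2\alpha+\tau L=\sigma(v)+\kappa\alpha,
\]
that is, $a\in S_{i+1}$. So $(T_i)$ holds.

By Lemma \ref{lem:JN}, $A_\eps(v)=S_0\subseteq Z+\delta\B$ for a finite dimensional subspace $Z$. This contradicts \eqref{eq:large}.
\pend

As an application, we obtain a class of values for which the hypothesis of \cite{CRS} is necessary exactly as stated there.

\begin{corollary}\label{cor:flat}
Let $Y$ be a Banach space and let $C$ satisfy \eqref{eq:base}. Let $A$ be a nonempty closed bounded convex set on which $w_0$ is constant. Then the Stampacchia principle holds at $A$ if and only if $A$ is compact.
\end{corollary}
\proof
By Theorem \ref{thm:base}, it suffices to show that $C$-precompactness of $A$ implies total boundedness. Let $A\subseteq P+C+\eps\B$ with $P\subseteq A$ finite, and write $a\in A$ accordingly as $a=p+c+u$. Then $\rho_0\|c\|\leq w_0(c)=-w_0(u)\leq\eps\|w_0\|$. Hence $\|a-p\|\leq\eps(1+\|w_0\|/\rho_0)$.
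\pend

For instance, let $V$ be any Banach space and order $\R\times V$ by the Lorentz cone $\cb{(r,y)\st r\geq\|y\|}$. For a nonempty closed bounded convex set $S\subseteq V$, the principle holds at $\cb{0}\times S$ exactly when $S$ is norm compact.

\subsection{A large admissible value in $\ell^\infty$}

Without a bounded base the picture changes, even for the most familiar ordering cone with interior points in infinite dimensions. The proof is a gliding hump argument.

\begin{theorem}\label{thm:linfty}
Let $Y=\ell^\infty$, let $C$ be the cone of nonnegative sequences, and let $\F$ be a free ultrafilter on $\N$. The closed bounded convex set
\[
A=\cb{y\in\ell^\infty\st\|y\|\leq1,\ \lim\nolimits_{\F}y=0}
\]
is not $C$-precompact, but the Stampacchia principle holds at $A$.
\end{theorem}
\proof
Let $1_S$ be the indicator of $S\subseteq\N$ and take $e=1_\N$. If $P\subseteq A$ is finite, there is $k$ with $p_k>-\frac13$ for all $p\in P$. The point $-1_{\cb{k}}\in A$ is not in $P+C+\frac13\B$. So $A$ is not $C$-precompact.

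For $w\in W^*$ write $w(S)=w(1_S)$ and $m(w)=\inf_{S\in\F}w(S)$. If $y\in A$ and $\eps>0$, then $S=\cb{k\st|y_k|<\eps}$ belongs to $\F$ and $y\geq1_S-e-\eps e$. On the other hand, $1_S-e\in A$ for every $S\in\F$. Hence $\sigma_A(w)=m(w)-1$. By Corollary \ref{cor:exact} it is enough to find, for a given sequence $(w_n)$ in $W^*$ and $\eps>0$, a set $S\in\F$ such that
\begin{equation}\label{eq:goal}
w_n(S)<m(w_n)+\eps\quad\text{for infinitely many }n.
\end{equation}

Let $w$ be a cluster point of $(w_n)$ and choose $S_0\in\F$ with $w(S_0)<m(w)+\frac\eps2$. If $S\in\F$ and $S\subseteq S_0$, then $w(S_0\setminus S)<\frac\eps2$, and so $w_n(S_0\setminus S)<\frac\eps2$ for infinitely many $n$. We can therefore choose alternately indices $n_1<n_2<\dots$ and sets $S_0\supseteq S_1\supseteq\dots$ in $\F$ with
\[
w_{n_k}(S_0\setminus S_{k-1})<\frac\eps2,\qquad w_{n_k}(S_k)<m(w_{n_k})+\frac\eps2.
\]
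The sets $I_k=S_{k-1}\setminus S_k$ are pairwise disjoint, and adding the two inequalities gives
\[
w_{n_k}(S_0\setminus I_k)<m(w_{n_k})+\eps.
\]
Let $I$ be the union of the $I_k$ with $k$ even. Then $I\subseteq S_0\setminus I_k$ for odd $k$, and $S_0\setminus I\subseteq S_0\setminus I_k$ for even $k$. So both $I$ and $S_0\setminus I$ satisfy \eqref{eq:goal}, and one of them belongs to $\F$.
\pend

\begin{remark}\rm
The set $A$ is not $C$-sequentially compact either. If $a_n=-1_{\cb{1,\dots,n}}$ and $a_{n_k}-c_k\to a$ with $c_k\in C$, then $a\leq-e$, so $a\notin A$. Thus Theorem \ref{thm:suff} covers closed bounded values that have none of the properties listed in Remark \ref{rem:notions} as sufficient.
\end{remark}

\begin{remark}\rm
The assumption $D(A)=W^*$ in Theorem \ref{thm:base} is needed as well. Keep $A$, $C$ and $e$ from Theorem \ref{thm:linfty}, but order $\ell^\infty$ by
\[
C_0=\cb{y\st y_k\geq\tfrac12\|y\|\text{ for all }k}\subseteq C.
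\]
This cone has a bounded base and $e\in\Int C_0$. With respect to $C_0$, the set $A'=A+C$ has $D(A')=\cb{w\in C^+\st w(e)=1}$ and $R(A')=C$, and $\sigma_{A'}=\sigma_A$ on $D(A')$. So the Stampacchia principle holds at $A'$, although $A'$ is not even $R(A')$-precompact.
\end{remark}

\section{Conclusion}\label{sec:Concl}

The chain of equivalences in \cite[Corollary 4.3]{CRS} assumes a compact value $F(x_0)$ and proper scalarizations. Both assumptions can now be replaced by scalar $C$-compactness.

\begin{corollary}\label{cor:ring}
Let $F:X\to\P(Y)$ be radially $C$-convex at $x_0$ and let $A=F(x_0)$ be scalarly $C$-compact with $A+C\neq Y$. Then
\[
\eqref{eq:svi}\quad\Leftrightarrow\quad\eqref{eq:wsc}\quad\Leftrightarrow\quad\eqref{eq:wmin}\quad\Rightarrow\quad\eqref{eq:mvi}.
\]
Assume in addition radial upper Hausdorff continuity at $x_0$, that is, for all $x\in X$ and $U\in\mathcal U_Y(0)$ one has $F(x_t)\subseteq A+U$ for all small $t>0$. Then the four conditions are equivalent.
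\end{corollary}
\proof
If $x\in\dom F$ and $\vp^\downarrow_{F,w}(x_0,x-x_0)\geq0$, then $w\in D(A)$ by \eqref{eq:inf}, and $\vp_{F,w}(x)\geq\vp_{F,w}(x_0)$ by convexity. For $x\notin\dom F$ all scalarizations are $+\infty$. So \eqref{eq:svi} implies \eqref{eq:wsc}, which implies \eqref{eq:wmin}. The other displayed implications follow from Theorem \ref{thm:suff} and the proof of Corollary \ref{cor:exact}.

Finally, let $F(x)\ll A$, so that $\vp_{F,w}(x)\leq\sigma_A(w)-\eps$ on $W^*$ for some $\eps>0$. Choose $t\in(0,1)$ with $F(x_t)\subseteq A+\frac\eps2E$. For $w\in D(A)$, the value $\vp_{F,w}(x_t)$ is finite and at least $\vp_{F,w}(x)+\frac\eps2$. Convexity gives
\[
\vp^\downarrow_{F,w}(x_t,x_0-x_t)\geq\frac{t}{1-t}\cdot\frac\eps2>0.
\]
For the other $w$ we have $\vp_{F,w}(x_t)=-\infty$. Hence \eqref{eq:mvi} fails at $x_t$.
\pend

By Theorem \ref{thm:counter}(a), no weaker condition on a convex value $F(x_0)$ gives these equivalences, even for Lipschitz functions on the real line. The condition amounts to precompactness modulo the recession cone under the assumptions of Proposition \ref{prop:sep} or Theorem \ref{thm:base}, and it does not in $\ell^\infty$. We have not determined all ordered spaces in which the two properties coincide.

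\section{Appendix}\label{sec:App}

We prove Lemma \ref{lem:JN}. The only result needed is the combinatorial part of Rosenthal's $\ell^1$ theorem.

\begin{theorem}\cite{Ros}\label{thm:Ros}
Let $(U_n,V_n)$ be a sequence of pairs of subsets of a set $S$, with $U_n\cap V_n=\emptyset$ for all $n$. Then there is an infinite set $N\subseteq\N$ with one of the following properties.
\begin{enumerate}[(a)]
\item No point of $S$ belongs both to $U_n$ for infinitely many $n\in N$ and to $V_n$ for infinitely many $n\in N$.
\item For all disjoint nonempty finite sets $I,J\subseteq N$ one has $\bigcap_{n\in I}U_n\cap\bigcap_{n\in J}V_n\neq\emptyset$.
\end{enumerate}
\end{theorem}

In the proof below, a weak$^*$ null sequence is built from signed averages over a tree of index sets. This device comes from work on the Josefson--Nissenzweig theorem, compare \cite{HJ}, \cite{BD}, \cite{Beh}. The additional point here is that the sequence has to stay large on the prescribed set $S_2$.

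\medskip
{\sc Proof of Lemma \ref{lem:JN}.\quad}
Suppose the conclusion is false. Then we can choose $a_n\in S_0$ at distance greater than $17\theta$ from the span of $a_1,\dots,a_{n-1}$. By the Hahn--Banach theorem there are $z_n\in\B^*$ with
\[
z_n(a_n)>17\theta,\qquad z_n(a_k)=0\quad\text{for }k<n.
\]

\emph{Step 1: an independent subsequence.}
Let $N=\cb{n_1<n_2<\dots}$ be any infinite set. The functional $\frac12(z_{n_{2j-1}}-z_{n_{2j}})\in\B^*$ exceeds $\frac{17}2\theta$ at $a_{n_{2j-1}}$. By $(T_0)$ there is $a\in S_1$ with
\[
\limsup_{n\in N}z_n(a)-\liminf_{n\in N}z_n(a)\geq15\theta.
\]
The least integer multiple $r$ of $7\theta$ that exceeds this lower limit satisfies
\begin{equation}\label{eq:osc}
\liminf_{n\in N}z_n(a)<r<r+7\theta<\limsup_{n\in N}z_n(a).
\end{equation}
Since $S_1$ is bounded, $r$ belongs to a finite set that does not depend on $N$. For each $r$ in this set in turn, apply Theorem \ref{thm:Ros} to
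\[
U_n=\cb{a\in S_1\st z_n(a)>r+7\theta},\qquad V_n=\cb{a\in S_1\st z_n(a)<r},
\]
each time within the index set obtained before. By \eqref{eq:osc}, alternative (a) cannot occur every time. Hence there are $r$ and an infinite set $N_\emptyset$ for which alternative (b) holds.

\emph{Step 2: a tree.}
For $k=1,2,\dots$ we construct a point $b_k\in S_2$ and pairwise disjoint infinite sets $N_s$, indexed by $s=(s_1,\dots,s_k)\in\cb{-1,1}^k$, such that $N_s\subseteq N_{(s_1,\dots,s_{k-1})}$ and
\begin{equation}\label{eq:tree}
2^{-k}\sum_{s\in\cb{-1,1}^k}s_k\,z_{n_s}(b_k)\geq\frac32\theta\qquad\text{for every choice of indices }n_s\in N_s.
\end{equation}
Suppose the sets of level $k-1$ are given. In each $N_s$, $s\in\cb{-1,1}^{k-1}$, choose distinct indices $n(s,i,j)$, where $i=\pm1$ and $j\in\N$. Put
\[
d_j=2^{-k}\sum_{s\in\cb{-1,1}^{k-1}}\big(z_{n(s,1,j)}-z_{n(s,-1,j)}\big)\in\B^*.
\]
By alternative (b), for each $j$ there is a point of $S_1$ at which all $2^{k-1}$ differences exceed $7\theta$. At that point $d_j$ exceeds $\frac72\theta$. By $(T_1)$ there are $b_k\in S_2$ and an infinite set $J$ with $d_j(b_k)\geq\frac52\theta$ for $j\in J$.

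After passing to an infinite subset of $J$, each of the $2^k$ bounded sequences $j\mapsto z_{n(s,i,j)}(b_k)$ varies by at most $\theta$ on $J$. Set $N_{(s,i)}=\cb{n(s,i,j)\st j\in J}$. For any $j\in J$, the left-hand side of \eqref{eq:tree} differs from $d_j(b_k)$ by at most $\theta$. So \eqref{eq:tree} holds.

\emph{Step 3: a weak$^*$ null sequence.}
Fix an index $n_s\in N_s$ for every finite sign sequence $s$. For $k\leq m$ define
\[
\xi_{k,m}=2^{-m}\sum_{s\in\cb{-1,1}^m}s_k\,z_{n_s}\in\B^*.
\]
Apply \eqref{eq:tree} for each fixed value of $(s_{k+1},\dots,s_m)$ and take the average. This gives $\xi_{k,m}(b_k)\geq\frac32\theta$. The coordinate functions $s\mapsto s_k$ are orthonormal for the uniform probability on $\cb{-1,1}^m$. By Bessel's inequality,
\[
\forall y\in Y:\quad\sum_{k=1}^m\xi_{k,m}(y)^2\leq2^{-m}\sum_{s\in\cb{-1,1}^m}z_{n_s}(y)^2\leq\|y\|^2.
\]
Let $\xi_k\in\B^*$ be the weak$^*$ limit of $\xi_{k,m}$ as $m\to\infty$ along a fixed free ultrafilter. Then $\xi_k(b_k)\geq\frac32\theta$ for all $k$, and $\sum_k\xi_k(y)^2\leq\|y\|^2$ for all $y\in Y$.

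By $(T_2)$ there is $a\in S_3$ with $\xi_k(a)\geq\frac12\theta$ for infinitely many $k$. This contradicts the convergence of $\sum_k\xi_k(a)^2$.
\pend

\end{document}
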